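# Exponential Time of Noisy Gradient Training in Multilayer Multiverse Networks with Normalized or Odd Layers

Claude

*Autonomous unpublished manuscript*

***Abstract*—A multilayer multiverse network keeps $k$ copies of each of $p$ layers, and is trained on one random path per batch in order to avoid a sum over $k^p$ paths. We show that for two families of networks of finite width, the exponential cost returns in the number of steps, however easy the data. (i) The first family has normalized layers, and includes relu networks with a normalized representation. Suppose that the classes are balanced, that the hidden layers follow clipped Langevin dynamics from Gaussian weights, and that the classifier starts at zero, with weight decay and a small enough step. If the hyperparameters are polynomial in $p$, the loss stays near chance for $e^{\Omega(kp)}$ steps, at every width. With exactly orthogonal copies, the bound is $e^{\Omega(p)}$ at every width of at least $\max(k,37)$. (ii) The second family has odd activations. From a sign symmetric initialization, every sign equivariant optimizer that sees only clipped gradients with a fixed level of Gaussian noise needs $\Omega(k^p)$ steps to exceed accuracy $1/2$ by a constant. Without noise, an exponential bound holds for fixed width, fixed precision and fixed even $k$. In a linear example, $k^p$ is tight up to polynomial factors, and changing the path one layer at a time makes the cost polynomial. Unnormalized relu networks are not covered.**

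## I. Introduction

Multiverse networks attach several orthogonal classifiers to one representation [12]. Littwin and Wolf [11] extended the construction to hidden layers, which creates $k^p$ paths from the input to the output. They handle this number in two ways. During training, one path is drawn for each batch. At test time, any one path can be used, since the trained paths were observed to agree. Their experiments have $k=p=2$, and their analysis concerns capacity rather than training. The same sampling rule is used for supernets in architecture search [9].

The extension can scale with depth only if training brings the paths into agreement at a cost far below their number. In this work, we ask whether it does.

For normalized networks, we prove that Langevin training with a small classifier step needs $e^{\Omega(kp)}$ steps on every balanced dataset (Theorem 1). As $k$ grows, this exceeds every power of the number of paths. For odd activations and noisy gradients, we prove a bound of order $k^p$ that allows arbitrary step sizes, momentum, Adam and the orthogonality penalty (Theorem 2). The gradient noise can be replaced by a bound on the memory, or by label noise and a cryptographic assumption (Theorem 3). Lastly, a linear example shows that Theorem 2 is tight, and that it depends on the independence of consecutive paths (Theorem 4).

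The closest earlier results are of three kinds. First, Schoenholz et al. [15] showed that dropout makes the signal in an infinitely wide network decay with depth. This describes the initialization, and does not exclude that training repairs the signal. Saxe et al. [14] solved the dynamics of linear networks with shared pathways from decoupled initial conditions. Second, Shamir [16] proved that gradient descent takes time exponential in the depth for linear networks of width one. That obstacle disappears at polynomial width [6], whereas ours do not. Third, noisy gradient methods are known to fail on hard targets, such as parities [1], [2] and spiked tensors [4]. In our results the target may be trivial, and the difficulty comes from the architecture. We know of no earlier lower bound on the training time of multiverse networks of finite width.

Several of our tools are borrowed. Spreading a shift over many noisy steps is the idea behind privacy amplification by iteration [3], [7]. Hiding a parity by means of a symmetry of the algorithm follows [1]. The information bound in Theorem 2 is a form of the hardness of parities under local privacy [10], and Theorem 3 rests on [13] and [8]. A benefit of temporal correlation, in the data rather than in the paths, was shown in [5].

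## II. Recapitulating multilayer multiverse networks

A bottom network $\psi$, of any architecture, maps the input $x$ to $\mathbb{R}^N$. It is followed by $p$ split layers. Layer $l$ has $k\ge2$ copies $W_l^1,\dots,W_l^k\in\mathbb{R}^{N\times N}$, and a path $u\in[k]^p$ selects one copy in each layer:

$$h_0=\psi(x),\qquad h_l=\phi(W_l^{u_l}h_{l-1}),\qquad r(x,u)=h_p,\qquad \mathcal N(x,u)=V^\top r(x,u). \tag{1}$$

Here $\phi:\mathbb{R}^N\to\mathbb{R}^N$ is measurable, and $V\in\mathbb{R}^{N\times Y}$ is a shared classifier for $Y\ge 2$ classes. The objective is

$$L=E_{(x,y),u}\ \ell(\mathcal N(x,u),y), \tag{2}$$

where $u$ is uniform. The data distribution is arbitrary, and may be uniform on a training set. Except in Section VI, every step draws a fresh uniform path and, independently, a fresh batch. Norms of matrices are Frobenius norms unless stated otherwise. Table I lists the notation.

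The multiverse constraint requires the $k$ weight vectors of each neuron, which are rows in our convention, to be orthogonal. We call the network *free* if this constraint is not enforced. Independent Gaussian copies satisfy it approximately. We call the network *orthogonalized* if the $k$ vectors of each neuron undergo Gram–Schmidt orthonormalization before they are used in Eq. 1, so that the constraint holds exactly throughout training.

We study two families.

**Normalized networks.** Both $\psi$ and $\phi$ take values in the unit sphere. The main example is $\phi(z)=\mathrm{relu}(z)/\|\mathrm{relu}(z)\|$, with a fixed unit vector in place of $0/0$. Relu is positively homogeneous, so unless a whole layer is silent, this is a relu network without biases in which only the final representation is normalized. Any other activation followed by a normalization is also allowed.

**Odd networks.** The map $\phi$ is differentiable and $\phi(-z)=-\phi(z)$, as for tanh and linear layers. The bottom network is unrestricted.

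| Symbol | Meaning |
|---|---|
| $N,\ Y$ | Width and number of classes. |
| $k,\ p$ | Multiplicity and number of split layers. |
| $u,\ s,\ T$ | A path, a step index, and the number of steps. |
| $w,\ \nu$ | All weights except $V$, and their standard Gaussian law. |
| $D(w)$ | Spread of the path averaged representation. |
| $\eta,\ \lambda$ | Step size and weight decay of the classifier. |
| $\omega,\ \chi_\omega(u)$ | Signs of the copies, and their product along a path. |

TABLE I. Summary of notations.

## III. The averaged representation of random multiverse networks

In this section and the next, the network is normalized. Let $w$ collect the weights of $\psi$ and of the split layers, and let $\nu$ be the standard Gaussian law on $w$. Initialization scales can be absorbed into $\psi$ and $\phi$. Define

$$\bar r(x)=E_u\, r(x,u),\qquad D(w)^2=E_x\big\|\bar r(x)-E_{x'}\bar r(x')\big\|^2. \tag{3}$$

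The following lemma shows that $D$ is exponentially small, with no error term that depends on the width.

*Lemma 1:* In a free normalized network, $E_\nu D^2\le k^{-p}$. Moreover, for every integer $1\le q\le k$,

$$E_\nu D^{2q}\le (eq/k)^{qp}. \tag{4}$$

*Proof:* Let $\Delta_u(x)=r(x,u)-E_{x'}r(x',u)$, viewed as an element of $L^2$ of the data distribution. Then $\|\Delta_u\|\le1$ and $D=\|E_u\Delta_u\|$.

Fix a layer $l$, and condition on all weights except $W_l^{u_l}$. The unit vector $h_{l-1}$ is then fixed, so $W_l^{u_l}h_{l-1}$ is standard Gaussian for every $x$. Since $r(x,u)$ is a fixed function of this vector, its conditional mean does not depend on $x$. Hence the conditional mean of $\Delta_u$ is zero.

For independent uniform paths $u^1,\dots,u^{2q}$, we have

$$D^{2q}=E_{u^1,\dots,u^{2q}}\prod_{j=1}^q\langle\Delta_{u^{2j-1}},\Delta_{u^{2j}}\rangle .$$

Each product is at most one in absolute value. Its mean under $\nu$ is zero whenever some copy is used by exactly one of the $2q$ paths.

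In a given layer, the probability that no copy is used exactly once is $1/k$ when $q=1$. In general, this event implies that at most $q$ copies are used, so its probability is at most $\binom kq(q/k)^{2q}\le(eq/k)^q$. The choices in different layers are independent. ∎

Orthogonal copies are dependent, and a layer no longer erases its input exactly. It still erases most of it.

*Lemma 2:* In an orthogonalized normalized network with $N\ge\max(k,11)$,

$$E_\nu D^2\le 2\Big(\frac1k+\frac3{\sqrt N}\Big)^p. \tag{5}$$

*Proof:* Fix paths $u,u'$ and inputs $x,x'$. Under $\nu$, the pair $(h_l(x,u),h_l(x',u'))$ is a Markov chain in $l$, whose transitions do not depend on $x,x'$. Consider a layer with $u_l\ne u'_l$ and incoming unit vectors $h,h'$.

The two weight vectors $v,v'$ of a neuron form a uniform orthonormal pair. Its preactivations can therefore be written as

$$(v^\top h,\ v'^\top h')=(v^\top h,\ cb),\qquad c=\sqrt{1-(v^\top h')^2},$$

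where $b$ is independent of $v$ and is distributed as a coordinate of a uniform unit vector in $\mathbb{R}^{N-1}$. We compare this pair with $(v^\top h,b)$, whose law does not depend on $h,h'$.

If $z$ is a coordinate of a uniform unit vector in $\mathbb{R}^n$, then $R=z^2/(1-z^2)$ is a ratio of independent $\chi^2_1$ and $\chi^2_{n-1}$ variables. Thus $ER=1/(n-3)$ and $ER^2=3/((n-3)(n-5))$. The density of $\ln|z|$ has logarithmic derivative $1-(n-3)R$. Its Fisher information is therefore $(2n-4)/(n-5)$, which is at most $4$ for $n=N-1$.

Write $H^2(P,Q)=\int(\sqrt P-\sqrt Q)^2$. Translating a density of Fisher information $I$ by $t$ moves it by at most $|t|\sqrt I/2$ in $H$. Conditioning on $v$, and using $|\ln c|\le(1-c^2)/(2c^2)$, we find that the two pairs satisfy

$$H^2\le E(\ln c)^2\le\frac{3}{4(N-3)(N-5)}\le\frac2{N^2}.$$

The $N$ neurons are independent, $H^2$ is subadditive over products, and total variation is at most $H$. Every transition law of this layer is thus within $\sqrt{2/N}$ of one fixed law. Consequently, the layer contracts total variation by a factor of at most $\gamma=3/\sqrt N$. The other layers do not increase total variation.

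It follows that $K(x,x')=E_\nu\langle r(x,u),r(x',u')\rangle$ varies by at most $2\gamma^{d}$ over all pairs of inputs, where $d$ is the number of layers in which $u,u'$ differ. Finally,

$$E_\nu D^2=E_{u,u'}\big[E_xK(x,x)-E_{x,x'}K(x,x')\big]\le2E\gamma^d\le2(1/k+\gamma)^p.$$

∎

## IV. The training time of normalized networks

The lemmas concern random weights. We now show that their conclusion survives an exponentially long training run.

Let $\ell$ be the cross entropy loss, and let the labels be uniform over the $Y$ classes. Training starts from $w_0\sim\nu$ and $V_0=0$, and follows

$$V_{s+1}=(1-\eta\lambda)V_s-\eta g_s,\qquad w_{s+1}=\rho w_s-(1-\rho)F_s+\sqrt{1-\rho^2}\,\xi_s. \tag{6}$$

Here $\eta,\lambda>0$, $\eta\lambda<1$ and $0<\rho<1$. The matrix $g_s$ is the gradient in $V$ of the average loss on the sampled path and batch. The vector $\xi_s$ is standard Gaussian, and is drawn after $F_s$ is chosen. Our only assumption on $F_s$ is that, for some $J>0$,

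$$\|F_s\|\le J\|V_s\|. \tag{7}$$

The choice $F_s=\beta\nabla_w\ell$ gives stochastic gradient Langevin dynamics [17] on the hidden weights, at inverse temperature $\beta$. The backward pass goes through $V$, so Eq. 7 holds whenever the operator norm of $\partial r/\partial w$ is at most $J/(\sqrt2\beta)$. Otherwise, it is enforced by clipping. The constant $J$ is arbitrary, so the gradient may dominate the noise by any factor once the classifier has grown.

*Theorem 1:* Consider a normalized network with balanced classes, trained by Eq. 6 and 7. Let $0<\epsilon<1/2$ and $\eta\le\epsilon^2\lambda/(32J^2)$. Let $\Lambda>0$ be any of the following:

- (a) $\Lambda=\ln(\eta\lambda k^p)$, if the network is free;
- (b) $\Lambda=kp/20$, if the network is free and $\eta\lambda\ge e^{-p/2}$;
- (c) $\Lambda=\ln(\eta\lambda/2)-p\ln(1/k+3/\sqrt N)$, if it is orthogonalized and $N\ge\max(k,11)$.

Then, with probability at least $1-3(T+1)e^{-(1-2\epsilon)\Lambda}$,

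$$L(w_s,V_s)\ \ge\ \ln Y-\sqrt{2\eta/\lambda}\qquad\text{for all } s\le T. \tag{8}$$

The value $\ln Y$ is the loss of uniform guessing, and $\sqrt{2\eta/\lambda}\le\epsilon/(4J)$. If $1/\eta$ and $1/\lambda$ are polynomial in $p$, case (b) applies for all large $p$, at every width.

*Proof:* We first check that, in all three cases,

$$\nu(D^2>\eta\lambda)\le e^{-\Lambda}. \tag{9}$$

Cases (a) and (c) follow from the lemmas and Markov's inequality. In case (b) with $k\le15$, the second moment gives the exponent $p(\ln k-1/2)\ge kp/20$. For $k\ge16$, Eq. 4 with $q=\lfloor k/8\rfloor\ge2k/23$ gives an exponent of at least $qp(\ln8-3/2)\ge kp/20$.

Since the classes are balanced,

$$\nabla_VL(w,0)=E\big[(\bar r(x)-E\bar r)(\mathbf 1/Y-e_y)^\top\big],$$

and this matrix has norm at most $D(w)$. Convexity in $V$ gives

$$\langle\nabla_VL(w,V),V\rangle\ \ge\ L(w,V)-\ln Y\ \ge\ -D(w)\|V\|. \tag{10}$$

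Set $B^2=8\eta\Lambda/\lambda$, and let $S$ be the first step at which $\|V_s\|>B$ or $D(w_s)^2>\eta\lambda$. We have $\|g_s\|\le\sqrt2$, and hence $\|V_s\|\le\sqrt2/\lambda$ for all $s$. By Eq. 10, the bound in Eq. 8 holds for $s<S$. It remains to show that neither stopping condition is likely to occur first.

*The classifier stays small while $D$ is small.* Put $\mu=1-\eta\lambda$ and $\zeta=\lambda/(8\eta)$. By Eq. 6,

$$\|V_{s+1}\|^2\le\mu^2\|V_s\|^2-2\eta\mu\langle g_s,V_s\rangle+2\eta^2 .$$

Condition on the past, with $s<S$. The estimate $g_s$ is unbiased, so by Eq. 10 the middle term has mean at most

$$2\eta\mu\sqrt{\eta\lambda}\,\|V_s\|\le\tfrac12\eta\lambda\mu^2\|V_s\|^2+2\eta^2 .$$

Its absolute value is at most $2\sqrt2\eta\mu\|V_s\|$. Hoeffding's lemma, together with $4\zeta\eta^2=\eta\lambda/2$, now yields

$$E\big[e^{\zeta\|V_{s+1}\|^2}\mid\text{past}\big]\le e^{\zeta\mu^2(1+\eta\lambda)\|V_s\|^2+4\zeta\eta^2}\le e^{\mu\zeta\|V_s\|^2+(1-\mu)/2}.$$

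Let $A_s=E[e^{\zeta\|V_s\|^2}\mathbf 1_{S\ge s}]$. Jensen's inequality gives $A_{s+1}\le e^{(1-\mu)/2}A_s^\mu$. Since $A_0=1$, we get $A_s\le\sqrt e$ for all $s$. Therefore

$$P(S=s,\ \|V_s\|>B)\le\sqrt e\,e^{-\Lambda}. \tag{11}$$

*The weights stay nearly Gaussian while the classifier is small.* Replace $F_j$ by zero for $j\ge S$. This does not change $w_j$ for $j\le S$, and ensures that $\|F_j\|\le a:=JB$ for all $j$. With $\kappa=\sqrt{1-\rho^2}$,

$$w_s=\rho^sw_0+\sum_{j<s}\rho^{s-1-j}\big(\kappa\xi_j-(1-\rho)F_j\big).$$

We express the entire drift as a shift of the most recent noise vectors. Fix $s$, and let $n=\lceil1/(1-\rho)\rceil$ and $s_0=\max(0,s-n)$. The drift accumulated before $s_0$ is

$$b=(1-\rho)\sum_{j<s_0}\rho^{s_0-1-j}F_j .$$

It satisfies $\|b\|\le a$, and is zero if $s\le n$. Set $d_j=0$ for $j<s_0$, and

$$d_j=\frac{(1-\rho)F_j+\rho^{\,j+1-s_0}\,b/n}{\kappa}\qquad\text{for } s_0\le j<s.$$

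Each $d_j$ is determined before $\xi_j$ is drawn. Using $\kappa^2\ge1-\rho$ and $1\le n(1-\rho)\le2$, we have

$$w_s=\rho^sw_0+\kappa\sum_{j<s}\rho^{s-1-j}(\xi_j-d_j),\qquad \sum_j\|d_j\|^2\le8a^2. \tag{12}$$

Let $Q$ be the probability measure with density $Z=\exp\sum_j(\langle d_j,\xi_j\rangle-\|d_j\|^2/2)$ relative to $P$. Under $Q$, the vectors $w_0$ and $\xi_j-d_j$ are independent standard Gaussians. By Eq. 12, $w_s$ has law $\nu$ under $Q$.

For $\alpha=1/\epsilon-1$, successive Gaussian integrations give $E_PZ^{-\alpha}\le e^{4a^2\alpha(\alpha+1)}$. By Hölder's inequality and Eq. 9,

$$P(D(w_s)^2>\eta\lambda)\le e^{-(1-\epsilon)\Lambda}\big(E_PZ^{-\alpha}\big)^{\epsilon}\le e^{-(1-\epsilon)\Lambda+4a^2/\epsilon}\le e^{-(1-2\epsilon)\Lambda}. \tag{13}$$

The last step uses $4a^2=32J^2\eta\Lambda/\lambda\le\epsilon^2\Lambda$. This also bounds the probability of $\{S=s,\ D(w_s)^2>\eta\lambda\}$ in the original process. Summing Eq. 11 and 13 over $0\le s\le T$ completes the proof. ∎

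The proof uses only that $g_s$ is unbiased and bounded by $\sqrt2$. Computing the gradient over all $k^p$ paths therefore does not help. Nor is the failure due to a lack of good solutions: a free network with equal copies reproduces any conventional network of the same architecture, on every path.

The order $kp$ in Eq. 9 cannot be improved in this generality. For $N=1$, $\phi=\mathrm{sign}$ and uniform $\psi(x)=\pm1$, all the copies are positive with probability $2^{-kp}$, and then $D=1$.

## V. The training time of odd networks

For odd networks, we need no normalization, no weight decay and no restriction on the step size. The loss may be any differentiable function of the logits.

Let $\theta$ be the vector of trainable weights. For $\omega\in\{\pm1\}^{p\times k}$, let $\omega\theta$ be obtained by multiplying each $W_l^t$ by $\omega_l^t$. Since $\phi$ is odd,

$$\mathcal N_{\omega\theta}(x,u)=\chi_\omega(u)\,\mathcal N_\theta(x,u),\qquad \chi_\omega(u)=\prod_{l=1}^p\omega_l^{u_l}. \tag{14}$$

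An initialization is *sign symmetric* if $\omega\theta_0$ has the law of $\theta_0$ for every $\omega$. Independent Gaussian copies and uniformly random orthogonal copies both qualify. An optimizer is *sign equivariant* if applying $\omega$ to $\theta_0$ and to all the gradients it receives applies $\omega$ to all its iterates. SGD and Adam qualify, with any step sizes, momentum and weight decay. They still qualify after adding the penalty on absolute inner products of [11], a Gram–Schmidt projection, or symmetric rounding.

The *accuracy* of a network is the probability, over the data and a uniform path, that the correct class has the strictly largest logit. In the *$\omega$-twisted problem*, the logits are multiplied by $\chi_\omega(u)$, both in the loss and in the accuracy.

*Lemma 3:* Consider an odd network with a sign symmetric initialization and a sign equivariant optimizer. The gradients may be clipped in norm and perturbed by isotropic Gaussian noise. For every $\omega$, the expected accuracy after $T$ steps is the same in the original and in the $\omega$-twisted problem.

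*Proof:* By Eq. 14, the twisted loss at $\omega\theta$ equals the original loss at $\theta$, on every path and batch. The two gradients therefore differ by the action of $\omega$. This action commutes with clipping and preserves the law of the noise. Hence, if $(\theta_s)$ is a run on the original problem, then $(\omega\theta_s)$ is distributed as a run on the twisted problem. The two runs have the same accuracy. ∎

Thus, in order to learn even a trivial task, the optimizer must be able to learn an unknown parity of the path.

*Theorem 2:* In the setting of Lemma 3, suppose that each gradient is clipped to norm at most one, and that independent Gaussian noise of standard deviation $\tau>0$ is added to each of its coordinates. Suppose that the optimizer sees only $\theta_0$ and these noisy gradients. Then, for every width, batch size and data distribution, the expected accuracy after $T$ steps is at most

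$$\frac12+e^{2/\tau^2}\sqrt{\frac{2T}{k^p}}. \tag{15}$$

For two classes, $1/2$ is chance level. The noise may vanish with depth: whenever $\tau^2p\ln k\to\infty$, a constant advantage requires $k^{(1-o(1))p}$ steps.

*Proof:* By Lemma 3, we may consider the twisted problem with a uniform $\omega$. We compare it with a *null run*, in which the sign of the logits at each step is a fresh fair coin. The null run does not depend on $\omega$.

Fix the current weights. Let $P_{u,\pm}$ be the density of the noisy gradient, given the path and the sign. In the two runs, the noisy gradient has the densities

$$P_\omega=k^{-p}\sum_uP_{u,\chi_\omega(u)},\qquad P_0=k^{-p}\sum_u\frac{P_{u,+}+P_{u,-}}2 .$$

All of these are mixtures of Gaussians of covariance $\tau^2I$ with means in the unit ball. Two such Gaussians $G,G'$ satisfy $\int G^2/G'\le e^{4/\tau^2}$. Since $a^2/b$ is jointly convex, $\int P_{u,\pm}^2/P_0\le e^{4/\tau^2}$ as well. Moreover, $E_\omega\chi_\omega(u)\chi_\omega(u')=\mathbf 1_{u=u'}$. Hence

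$$E_\omega\int\frac{(P_\omega-P_0)^2}{P_0}=k^{-2p}\sum_u\int\frac{(P_{u,+}-P_{u,-})^2}{4P_0}\le\frac{e^{4/\tau^2}}{2k^p}. \tag{16}$$

For fixed $\omega$, let $M_s$ be the likelihood ratio of the twisted run to the null run, computed from $\theta_0$ and the first $s$ noisy gradients. Under the null run, it is a martingale with $M_0=1$. The conditional variance of its next increment is $M_s^2\int(P_\omega-P_0)^2/P_0$. Let $S$ be the first time at which $M_s>2$. By Eq. 16,

$$E_\omega E_0(M_{T\wedge S}-1)^2\le2Te^{4/\tau^2}k^{-p}.$$

The total variation between the runs is $E_0(1-M_T)_+$. We always have $(1-M_T)_+\le|M_{T\wedge S}-1|$, since the right side exceeds one if $S\le T$. The total variation, averaged over $\omega$, is therefore at most the second term of Eq. 15.

Finally, for the output of the null run and any test path, $\chi_\omega(u)$ is an independent fair sign. A class cannot have the strictly largest logit under both signs. The expected twisted accuracy of that output is thus at most $1/2$. ∎

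We next remove the gradient noise. In the parity learning problem, $z\in\{0,1\}^p$ is uniform and must be recovered from samples $(a,\ a\cdot z \bmod 2)$ with independent uniform $a$. In learning parity with noise (LPN), each label is flipped with a fixed probability $\gamma\in(0,1/2)$. We use two known results.

- By Raz [13], there is an absolute constant $\alpha>0$ such that any learner with at most $p^2/25$ bits of memory between samples, and at most $2^{\alpha p}$ samples, recovers $z$ with probability $O(2^{-\alpha p})$. Computation is unrestricted.
- By Goldreich and Levin [8], given queries to a random sign with mean $G(a)$, one can list, with constant probability and in time polynomial in $p$ and $1/\delta$, all $z$ whose Fourier coefficient satisfies $|\hat G(z)|\ge\delta$.

*Theorem 3:* In the setting of Lemma 3, let $k$ be even, and let the optimizer see the exact gradients and the sampled paths.

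(a) If the weights and the optimizer's state fit in $p^2/25$ bits, and $T\le2^{\alpha p}$, then the expected accuracy is at most $1/2+O(2^{-\alpha p/2})$.

(b) Consider two classes and the cross entropy loss. Suppose that each step uses one example from a training set of polynomial size, whose label is freshly flipped with probability $\gamma$. If a polynomial size network reaches expected accuracy $1/2+1/\mathrm{poly}(p)$ on the clean labels in polynomial time, then LPN can be solved in polynomial time with inverse polynomial probability.

For SGD or Adam with a fixed bottom network, width, multiplicity and precision, the state has $O(p)$ bits. Part (a) then applies for all large $p$.

*Proof:* Divide the copies of each layer into two halves, numbered $0$ and $1$. Let $\omega_l^t=1$ on half $0$, and $\omega_l^t=(-1)^{z_l}$ on half $1$. Given a parity sample, draw each $u_l$ uniformly from half $a_l$. The path is uniform, and $\chi_\omega(u)=(-1)^{a\cdot z}$ is given by the label. We can thus simulate one step on the twisted problem per sample, without knowing $z$.

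For the final weights, let $A_\pm(u)$ be the accuracy of the logits $\pm\mathcal N(\cdot,u)$, and let $G(a)=E[A_+(u)-A_-(u)\mid a]$. Since $A_++A_-\le1$, the twisted accuracy is at most $(1+\hat G(z))/2$. By Lemma 3, an expected accuracy of $1/2+\delta$ with $\delta>0$ implies $E\hat G(z)\ge2\delta$.

For (a), output each $z'$ with probability $\hat G(z')^2$. These numbers sum to at most one, by Parseval's identity. The success probability is at least $4\delta^2$. Fixing the auxiliary randomness at its best value, we can apply Raz's theorem.

For (b), negating two logits has the same effect on the loss as flipping the label. Running the simulation on LPN samples therefore gives exactly the twisted problem with label noise. With probability at least $\delta$, we have $\hat G(z)\ge\delta$. One forward pass produces a random sign with mean $G(a)$, so we can run the Goldreich–Levin algorithm and output a random element of its list. ∎

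## VI. The effect of the sampling schedule

We give an example within the assumptions of Theorem 2. Let $\phi$ be the identity, and let the copies start as independent uniformly random orthogonal matrices. Fix unit vectors $e$ and $v$. The label is $y=\pm1$, the input is $h_0=ye$, and the logits are $(f,-f)$ with $f=v^\top h_p$. The loss is $-yf/\sqrt p$, and only the split layers are trained. The multiverse constraint is not imposed.

The optimizer works in $p$ phases of $n$ steps. During phase $l$, it averages the noisy gradients. It then replaces each $W_l^t$ by the negative of its averaged gradient, scaled to norm one. This rule is sign equivariant and does not look at the paths.

We compare independent paths with a *local schedule*. That schedule starts from a uniform path and, at each step of phase $l$, redraws only $u_l$. Under both schedules, the path of every step is uniformly distributed.

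*Theorem 4:* In this example, let $N\ge40p$, and put $T_0=Ck^3p^5(1+\tau^2N^2)$ for a large absolute constant $C$. With probability at least $4/5$, the optimizer achieves $yf\ge1/2$ on all $k^p$ paths, using $T_0k^p$ steps with independent paths, or $T_0$ steps with the local schedule.

*Proof:* By symmetry, take $y=1$. All the matrices have operator norm at most one throughout, so clipping is never active. Given the state at the start of phase $l$, the steps of that phase are independent and identically distributed. The mean negative gradient of every copy in layer $l$ is

$$\frac{b_l\,a_{l-1}^\top}{k\sqrt p}. \tag{17}$$

Here $a_{l-1}$ and $b_l$ are the means of $h_{l-1}$ and of $(W_p^{u_p}\cdots W_{l+1}^{u_{l+1}})^\top v$ over the paths of the phase. The layers above $l$ still have their initial values.

Under the local schedule, $\|b_l\|=1$. Under independent sampling, $k^{p-l}\|b_l\|^2$ is a product of $p-l$ independent variables. Each has the law of $\|\sum_{t=1}^k\vartheta_t\|^2/k$, for independent uniform unit vectors $\vartheta_t$, with mean one and second moment at most $1+2/N$. By Doob's maximal inequality, $\|b_l\|^2\ge k^{-p}/4$ for all $l$, except with probability at most $\frac{16}9(e^{2p/N}-1)<0.1$.

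Let $\epsilon=1/(12p)$, write $\hat b=b/\|b\|$, and put $\hat b_0=e$. We claim that after phase $l$, on every path,

$$h_l=c\,\hat b_l+d,\qquad c\ge1-5l\epsilon,\qquad\|d\|\le\epsilon, \tag{18}$$

where $c$ and $d$ may depend on the path. This holds for $l=0$. If it holds for $l-1$, then $a_{l-1}$ has the same form. Hence $\|a_{l-1}\|\ge1/2$ and $\|\hat a_{l-1}-\hat b_{l-1}\|\le4\epsilon$.

Suppose that the averaged gradient of each copy is within $\epsilon\|b_l\|/(4k\sqrt p)$ of its mean. By Eq. 17, each new copy is then within $\epsilon$ of $\hat b_l\hat a_{l-1}^\top$. Since $\hat a_{l-1}^\top h_{l-1}\ge c-5\epsilon$, Eq. 18 follows for $l$.

The mean squared error of each average is at most $(1+\tau^2N^2)/n$. By Markov's inequality and a union bound, all $kp$ averages are accurate enough with probability at least $0.9$, once $n\ge C'k^3p^4(1+\tau^2N^2)/\min_l\|b_l\|^2$. Finally, $\hat b_p=v$, so Eq. 18 gives $f\ge1-5p\epsilon-\epsilon\ge1/2$. ∎

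For fixed $\tau$, Theorems 2 and 4 determine the cost of independent sampling in this example up to polynomial factors. They also separate exponentially two schedules that have the same marginal law at every step.

## VII. Discussion and future work

Sampling one path per batch makes each step cheap. In the settings above, it leaves the total cost exponential, and widening the network does not help. The bounds concern large $p$, and are consistent with the success reported in [11] for $p=2$. They point to two possible remedies: giving the copies a common component at initialization, and changing the path gradually. We have proved the second to work only in the linear example of Section VI.

Two cases remain open. The first is that of unnormalized relu networks, which are the ones defined in [11]. There, the norm of the activations reaches the classifier along every path, and Lemma 1 does not apply. We conjecture that this one scalar is essentially all that a deep stack of independent copies learns to transmit in polynomial time. The second case is SGD without any added noise. For odd networks, Theorem 3 treats it unconditionally when the network is narrow relative to its depth. An unconditional bound at every width would have to use more about SGD than its symmetry.

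## References

[1] E. Abbe and E. Boix-Adserà. On the non-universality of deep learning: quantifying the cost of symmetry. In *NeurIPS*, 2022.

[2] E. Abbe and C. Sandon. On the universality of deep learning. In *NeurIPS*, 2020.

[3] J. Altschuler and K. Talwar. Privacy of noisy stochastic gradient descent: More iterations without more privacy loss. In *NeurIPS*, 2022.

[4] G. Ben Arous, R. Gheissari, and A. Jagannath. Algorithmic thresholds for tensor PCA. *Annals of Probability*, 48(4), 2020.

[5] E. Cornacchia, D. Mikulincer, and E. Mossel. The benefits of temporal correlations: SGD learns k-juntas from random walks efficiently. arXiv:2605.10237, 2026.

[6] S. Du and W. Hu. Width provably matters in optimization for deep linear neural networks. In *ICML*, 2019.

[7] V. Feldman, I. Mironov, K. Talwar, and A. Thakurta. Privacy amplification by iteration. In *FOCS*, 2018.

[8] O. Goldreich and L. Levin. A hard-core predicate for all one-way functions. In *STOC*, 1989.

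[9] Z. Guo, X. Zhang, H. Mu, W. Heng, Z. Liu, Y. Wei, and J. Sun. Single path one-shot neural architecture search with uniform sampling. In *ECCV*, 2020.

[10] S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, and A. Smith. What can we learn privately? *SIAM Journal on Computing*, 40(3), 2011.

[11] E. Littwin and L. Wolf. Complexity of multiverse networks and their multilayer generalization. In *ICPR*, 2016.

[12] E. Littwin and L. Wolf. The multiverse loss for robust transfer learning. In *CVPR*, 2016.

[13] R. Raz. Fast learning requires good memory: A time-space lower bound for parity learning. *Journal of the ACM*, 66(1), 2018.

[14] A. Saxe, S. Sodhani, and S. Lewallen. The neural race reduction: Dynamics of abstraction in gated networks. In *ICML*, 2022.

[15] S. Schoenholz, J. Gilmer, S. Ganguli, and J. Sohl-Dickstein. Deep information propagation. In *ICLR*, 2017.

[16] O. Shamir. Exponential convergence time of gradient descent for one-dimensional deep linear neural networks. In *COLT*, 2019.

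[17] M. Welling and Y. W. Teh. Bayesian learning via stochastic gradient Langevin dynamics. In *ICML*, 2011.
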